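# A Constant Price of Anarchy for Route Lengths in Simultaneous Metric Transportation Games with Local Timetables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a transportation game, each of $n$ players chooses one of $m$ buses and wants a short ride to a common destination. When buses follow fixed permutations, the Price of Anarchy can grow linearly in $n$. We show that, in metric instances, a different routing rule removes this growth for route lengths. Each bus sees only its own passengers, flips one coin, and may wait, with waiting counted in all costs. Ignoring players already at the destination, the game then has a unique Nash equilibrium. It is pure, it is the only coarse correlated equilibrium, and it is the outcome of every Subgame Perfect Equilibrium. Its route lengths are within a large absolute constant factor of optimal in every symmetric norm, which covers both the total length and the longest ride. For the longest ride we also give a randomized local rule that never waits. Its pure equilibria, when they exist, are within a constant factor of optimal, and its mixed equilibria are within a factor $O(\log m)$.

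**Keywords:** Transportation, Coordination mechanisms, Price of Anarchy, Subgame perfect equilibrium, Vehicle routing

## 1. Introduction

Several shuttles serve an airport, and each traveler books the one that gives her the shortest ride. Each driver then plans a route for the people who booked that shuttle. Nobody decides who rides with whom, so all shuttles may end up crossing the same neighborhoods. We ask whether the drivers can prevent this through the way they plan their routes.

Fotakis, Gourvès and Monnot [1] modeled this situation as a *transportation game*. They considered two social costs: the total length $D$ of the routes and the length $E$ of the longest ride. The *Price of Anarchy* (PoA) [2] compares the worst Nash equilibrium with an optimum, and the *Price of Stability* (PoS) does the same for the best one. In [1], each bus visits its passengers in the order of a fixed permutation. Even in metric instances, the PoA is then $n$ for $D$ and $2\lceil n/m\rceil-1$ for $E$.

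Da Silva, Miyazawa, Romero and Schouery [3] let the players move one at a time and studied the *Sequential* Prices of Anarchy [4] and Stability (SPoA and SPoS). They found that the SPoA reaches $n$ for $D$ and $2n-1$ for $E$. They also introduced the sum $U$ of the players' costs. Both papers propose the study of other ways of computing routes.

We study this question for *local* rules, in which a bus knows only its own passengers. These are the coordination mechanisms of Christodoulou, Koutsoupias and Nanavati [5]. In machine scheduling, such mechanisms use job identifiers and deliberate delays to obtain good equilibria [6, 7]. Routing has an additional difficulty. Nearby passengers share most of their cost, so moving a group may be useful when moving any one member is not. Gourvès, Monnot and Telelis [8] studied a similar effect in scheduling with setup times. We know of no earlier local rule with a constant PoA for $D$ or $E$ in the simultaneous game.

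### 1.1. Main Contributions

All our results concern metric instances and players who minimize expected cost.

In Section 3 we give a polynomial-time local rule that uses waiting and one coin flip per bus. Simultaneous and sequential play lead to the same unique outcome (Theorem 3.3). This outcome is a constant-factor approximation for every symmetric norm of the route lengths, including $D$ and $E$ (Theorem 3.7). The constant we prove is $2^{35}$, so the result is qualitative. For $U$ we obtain only $O(1+n/m)$.

In Section 4 we forbid waiting, as in [1, 3]. A constant for $D$ is then impossible. For $E$, a randomized local rule still has PoA $O(1)$ for pure equilibria, whose existence we do not prove, and $O(\log m)$ for mixed equilibria, which always exist (Theorem 4.5).

| Routes | Function | PoA | PoS | SPoA | SPoS |
|---|---|---|---|---|---|
| Fixed permutations [1, 3] | $D$ | $n$ | $n$ | $n$ | $n$ |
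| Fixed permutations [1, 3] | $E$ | $2\lceil n/m\rceil-1$ | $\Theta(n/m)$ | $2n-1$ | $\ge\lfloor n/m\rfloor$ |
| Local, with waiting | $D$, $E$ | $\mathbf{O(1)}$ | $\mathbf{O(1)}$ | $\mathbf{O(1)}$ | $\mathbf{O(1)}$ |
| Local, no waiting | $E$ | $\mathbf{O(1)}$ pure, $\mathbf{O(\log m)}$ mixed | same bounds | not studied | not studied |

*Table 1. Worst-case bounds for metric instances. The bold entries are new and use randomized rules. They hold against the best assignment with the best routes, whereas the earlier entries keep the permutations fixed.*

As in [6, 7], the equilibrium of our rule simulates a greedy algorithm, here an adaptive priority algorithm in the sense of [9]. Buses take turns removing players from a pool, and no bus knows what the others removed. The danger is that each bus leaves a few players scattered along its route, so that many later buses must retrace it.

Our main technical result, Lemma 3.5, shows that a recursive form of Awerbuch's region growing [10] loses only a constant factor in this way. Charging each distance scale separately would lose a logarithmic factor. We avoid this with a telescoping sum of Hausdorff contents. The guiding idea, that a short curve looks like a line at most places and scales, comes from the analyst's traveling salesman theorem [11, 12]. We prove the estimate we need directly.

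## 2. Model and Notation

### 2.1. Simultaneous Transportation Games with Local Rules

An instance has players $N=\{1,\dots,n\}$, buses $M=\{1,\dots,m\}$ with $m\ge2$, and a destination $t$. The complete graph $G$ on $V=N\cup\{t\}$ has symmetric distances $d$ that satisfy the triangle inequality. Players may share a location. A player located at $t$ pays zero on any bus and affects nobody, so we assume $d(i,t)>0$ for all $i$. As in [1, 3], travel before the first pickup is free.

For $S\subseteq V$, let $w(S)$ be the length of a minimum spanning tree of $S\cup\{t\}$. Let $\operatorname{tsp}(S)$ be the length of a shortest closed tour of $S\cup\{t\}$. The function $\operatorname{tsp}$ is monotone and subadditive, and $w(S)\le\operatorname{tsp}(S)\le2w(S)$. "Within $r$" means at distance at most $r$.

An *outcome* $\sigma:N\to M$ gives each bus $j$ a set $S_j$ of passengers. A *timetable* for a set $S$ consists of numbers $c_i$ such that
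$$c_i\ge d(i,t)\quad\text{and}\quad |c_i-c_{i'}|\ge d(i,i')\qquad\text{for all }i,i'\in S.$$
Player $i$ is picked up $c_i$ time units before the bus reaches $t$, and $c_i$ is her cost. The bus drives at unit speed, visits its passengers in decreasing order of $c_i$, and waits whenever it is early. A timetable has *no waiting* if the $c_i$ are the distances to $t$ along a path through $S$, as in [1, 3].

A *local rule* chooses a timetable for bus $j$ from the index $j$, the set $S_j$, and the distances on $S_j\cup\{t\}$. It knows neither $n$ nor $m$. It may flip coins after the players have chosen, and each player minimizes her expected cost.

The *route length* of bus $j$ is $L_j=\max_{i\in S_j}c_i$, or zero if $S_j$ is empty. It includes waiting. The social costs are
$$D=\sum_{j\in M}L_j,\qquad E=\max_{j\in M}L_j,\qquad U=\sum_{i\in N}c_i .$$
Their minima over all outcomes and all timetables are $D^*$, $E^*$ and $U^*$.

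**Definition 2.1.** The PoA of a rule is the supremum, over instances, of the expected social cost of the worst Nash equilibrium divided by the minimum social cost. The PoS uses the best Nash equilibrium instead.

A *coarse correlated equilibrium* is a distribution over outcomes in which no player gains by committing in advance to one bus. Pure and mixed Nash equilibria are special cases.

**Example 2.1.** Shortest routes make a poor rule. Take $m$ sites at distance $1$ from $t$ and $2$ from each other, with $m$ players at each site. Let every bus visit the sites of its passengers in uniformly random order, which always gives a shortest route. If each bus carries one player from each site, every player expects to pay $m$ on every bus. This is an equilibrium with $E=2m-1$ and $D=m(2m-1)$. Using one bus per site gives $E=1$ and $D=m$.

### 2.2. Sequential Transportation Games

In the sequential game of [3], the players move in an arbitrary fixed order and observe all earlier moves. A strategy profile is a *Subgame Perfect Equilibrium* (SPE) if every move is optimal after every history, given the strategies of the later players. The SPoA and SPoS are obtained from Definition 2.1 by using outcomes of SPEs.

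## 3. Inefficiency of Equilibria with Waiting

We first define the rule and determine its equilibria. We then bound their social cost.

### 3.1. The Routing Rule

For $h\in\mathbb Z$, put
$$\lambda=256,\qquad r_h=\lambda^h,\qquad K=2^{21},\qquad B_h=3Kr_h .$$
Let $h_0$ be such that $2r_{h_0}$ is smaller than every positive distance under consideration. The *first* player of a set is the one with the smallest index.

The following procedure works on a pool of *available* players. A player who is *taken* leaves the pool.

**Procedure** $\mathrm{Clear}(y,h)$, with an available *center* $y$ and a *level* $h\ge h_0$.

1. If $h=h_0$, take $y$. Then, while some available player is at distance zero from $y$, take the first one. Return.
2. Call $\mathrm{Clear}(y,h-1)$.
3. Run rounds $g=0,1,\dots,\lambda/4$. In round $g$, while some available player is within $r_h+4gr_{h-1}$ of $y$, call $\mathrm{Clear}(z,h-1)$ for the first such player $z$. If $g\ge1$ and this round made at most $\lambda/2$ calls, return. In that case the call is *thin*.
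4. Return. In this case the call is *thick*.

The calls made in steps 2 and 3 are the *children* of the call. A thick call has more than $\lambda^2/8$ children.

A **trip of level $k$** is empty if no available player is within $r_k/2$ of $t$. Otherwise it runs $\mathrm{Clear}(y,k)$ for the first such player $y$. Each time a call of level $h_0$ returns, the trip tests whether the set $A$ it has taken satisfies $w(A)\ge Kr_k$. If so, the trip stops and is *full*, and the calls still running are *interrupted*. If instead $\mathrm{Clear}(y,k)$ returns, the trip is *short*.

Lowering $h_0$ only inserts calls whose rounds find nobody. The players taken therefore do not depend on $h_0$, and each bus can choose its own value.

**Lemma 3.1.**

(a) A call $\mathrm{Clear}(y,h)$ takes $y$ first. The centers of its children are within $2r_h$ of $y$, and all players it takes are within $3r_h$ of $y$.

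(b) When this call returns, no available player is within $r_h$ of $y$.

(c) After a trip of level $k$ that is not full, no available player is within $r_k/2$ of $t$.

(d) The set $A$ taken by a trip of level $k$ satisfies $2w(A)\le B_k$.

(e) Suppose a trip takes $a_1,\dots,a_p$, in this order, from a pool $R$. On any pool $R'\subseteq R$ containing $a_1,\dots,a_q$, it begins by taking $a_1,\dots,a_q$. If $q=p$, it takes nothing else.

*Proof.* The largest radius in step 3 is $2r_h$, and $2r_h+3r_{h-1}\le3r_h$. This gives (a) by induction. Part (b) follows from round 0 or from the choice of $h_0$, and it implies (c).

Each center is within $2r_k$ of $t$ or of a player taken earlier in the trip. So $w(A)$ grows by at most $2r_k$ between tests, and it ends at most $(K+2)r_k$. This gives (d).

For (e), the trip consults the pool only by asking for the first available player in a ball determined by earlier answers. Every positive answer is the next player taken, and the stopping test depends only on the players taken. In a smaller pool, negative answers stay negative. A positive answer is unchanged as long as that player is present. ∎

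**The rule $\mathcal R$.** Bus $j$ starts with its passengers as the pool. It runs one trip at each level $k>h_0$, in increasing order, until the pool is empty. For each nonempty trip $A$, it doubles and shortcuts a minimum spanning tree of $A\cup\{t\}$. This gives a closed tour from $t$ of length at most $B_k$. Let $x_i$ be the distance from $t$ to $i$ along this tour. The bus draws one uniformly random sign and sets
$$c_i=T_{k,j}\pm\Big(x_i-\frac{B_k}{2}\Big),\qquad\text{where } T_{k,j}=\Big(\frac52-\frac1j\Big)B_k .$$

This is a timetable. Within a trip, $|c_i-c_{i'}|=|x_i-x_{i'}|\ge d(i,i')$. Also, $c_i$ lies in $[B_k,3B_k]$ at distance at least $d(i,t)$ from both ends. These intervals are disjoint for different $k$, so players of different trips satisfy $|c_i-c_{i'}|\ge d(i,t)+d(t,i')$.

The rule runs in polynomial time. The number of relevant levels is polynomial in the input size, and each trip makes at most $|S_j|$ calls per level.

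Every player in the level-$k$ trip of bus $j$ has expected cost exactly $T_{k,j}$, which we call her *nominal cost*. These values increase strictly in the lexicographic order of the pairs $(k,j)$.

The coin serves only to equalize costs within a trip. If passengers may be delayed individually, as jobs are in [7], the bus can instead raise each of these costs to $(3-1/j)B_k$. The rule is then deterministic, and the results of this section are unchanged.

### 3.2. Equilibria

Define the *canonical run* as follows. Start with the single pool $N$. For each pair $(k,j)$ in lexicographic order, run a trip of level $k$ and assign its players to bus $j$. Call the resulting outcome $\sigma^\circ$, and let $a_1,\dots,a_n$ be the players in the order they are taken.

**Lemma 3.2.** Let $a_q$ belong to the canonical trip $(k,j)$. Consider any outcome in which $a_1,\dots,a_{q-1}$ choose as in $\sigma^\circ$. If $a_q$ chooses $j$, her nominal cost is $T_{k,j}$. Otherwise it is $T_{k',j'}$ for a later pair $(k',j')$.

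*Proof.* For a pair $s$, let $R_s$ be the canonical pool just before trip $s$, and let $A_s$ be the set this trip takes. We show two statements by induction on $s=(k',j')\le(k,j)$. First, bus $j'$ starts its level-$k'$ trip with the pool $S_{j'}\cap R_s$. Second, if $s<(k,j)$, it takes exactly $A_s$.

The players outside $R_s$ precede $a_q$, so they follow $\sigma^\circ$. Those on bus $j'$ are therefore the members of its earlier canonical trips. By induction, these are exactly the players it has already taken. This proves the first statement. If $s<(k,j)$, then $A_s\subseteq S_{j'}\cap R_s$, and Lemma 3.1(e) gives the second.

Hence no trip earlier than $(k,j)$ takes $a_q$, whichever bus she chooses. If she chooses $j$, Lemma 3.1(e) shows that trip $(k,j)$ takes her. If she chooses another bus, a later trip takes her. ∎

**Theorem 3.3.** In every metric instance under $\mathcal R$, the outcome $\sigma^\circ$ is a pure Nash equilibrium and the only coarse correlated equilibrium. It is also the outcome of every SPE, for every order of moves.

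*Proof.* By Lemma 3.2, every unilateral deviation from $\sigma^\circ$ is strictly worse.

In a coarse correlated equilibrium, suppose that $a_1,\dots,a_{q-1}$ follow $\sigma^\circ$ with probability one. In every outcome of the support, the canonical bus of $a_q$ is then her unique best response. She must use it with probability one, since otherwise she would gain by committing to it. Induction gives uniqueness.

Now fix an SPE. We claim that $a_q$ follows $\sigma^\circ$ after every history in which those of $a_1,\dots,a_{q-1}$ who have moved did so. Assume this for all smaller indices, and consider such a history. Whatever $a_q$ does, the remaining players among $a_1,\dots,a_{q-1}$ follow $\sigma^\circ$, by the hypothesis applied in the order in which they move. Lemma 3.2 then makes the canonical bus her unique best move. This proves the claim, so play from the empty history produces $\sigma^\circ$. ∎

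### 3.3. The Total Length of the Trips

Fix a tree $H$ in $G$, of length $|H|$. Map $V$ into $(\mathbb R^V,\|\cdot\|_\infty)$ by $v\mapsto d(v,\cdot)$, which preserves distances, and draw each edge of $H$ as a segment.

Let $F_h$ be the infimum of the sum of diameters over all finite covers of the drawing by sets of diameter at most $r_h/3$. Then $F_h$ is nonincreasing in $h$, and $0\le F_h\le|H|$. Therefore
$$\Delta_h:=F_h-F_{h+2}\ge0\qquad\text{and}\qquad\sum_h\Delta_h\le2|H|. \tag{1}$$

**Lemma 3.4.** Let $X$ be a set of vertices of $H$ at pairwise distances greater than $r_h$. Suppose each is within $\kappa r_h$ of a set $Z\subseteq V$, where $0\le\kappa\le2\lambda$. Then
$$r_h|X|\le3\Delta_h+(6\kappa+4)\,r_h|Z| .$$

*Proof.* The claim is clear if $|X|\le1$, so let $|X|\ge2$. Write $r=r_h$ and take a cover allowed in the definition of $F_h$. For $x\in X$, let $\mathcal U_x$ consist of the sets of the cover that meet the closed ball of radius $r/3$ around $x$. These families are disjoint, since a common member would put two points of $X$ within $r$ of each other.

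The drawing is connected and leaves this ball. So the distance from $x$ takes every value in $[0,r/3]$ on the union of $\mathcal U_x$. This distance is a 1-Lipschitz function, so the diameters in $\mathcal U_x$ sum to at least $r/3$.

Replace all the families $\mathcal U_x$ by the balls of radius $(\kappa+2/3)r$ around the points of $Z$. The result is again a cover. Its diameters are at most $(2\kappa+4/3)r\le r_{h+2}/3$. Taking the infimum over the original cover gives
$$F_{h+2}\le F_h-|X|\,r/3+|Z|\,(2\kappa+4/3)\,r.\qquad∎$$

**Lemma 3.5.** Consider consecutive nonempty trips of the canonical run, with sets $A_s$ and levels $k_s$, and put $\rho=\sum_s r_{k_s}$. If a tree $H$ contains $t$ and all the sets $A_s$, then
$$\sum_s w(A_s)\le2^{20}\,(|H|+\rho).$$

*Proof.* For a single trip we have $w(A_s)\le2|H|$, so assume there are at least two. Only these trips and their calls are considered below.

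Give a call of level $h$ the *weight* $r_h$. A call is *special* if it is the top call of its trip or is interrupted, and *ordinary* otherwise. Each trip has at most one special call per level. Hence
$$I:=1.01\,\rho$$
bounds the total weight of the special calls. It also bounds the sum of $r_h$ over $h\le\max_s k_s$.

Ordinary calls return, and their children are ordinary. By Lemma 3.1(b), the centers of the ordinary calls of level $h$ are at pairwise distances greater than $r_h$, even across trips. So Lemma 3.4 applies to any set of them.

*Step 1: children of special or thick calls.* Let $W_1$ be the total weight of the ordinary calls whose parent is special or thick. Let $X$ be the set of their centers at level $h$, and let $n_{h+1}$ be the number of special calls of level $h+1$. At most $8|X|/\lambda^2$ ordinary calls of level $h+1$ are thick.

Apply Lemma 3.4 with the centers of the parents as $Z$ and $\kappa=2\lambda$. Since $12\lambda+4\le13\lambda$,
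$$r_h|X|\le3\Delta_h+13\,r_{h+1}\Big(n_{h+1}+\frac{8|X|}{\lambda^2}\Big)\le3\Delta_h+13\,r_{h+1}n_{h+1}+\tfrac12r_h|X| .$$
Summing over $h$ and using (1) gives
$$W_1\le12|H|+26I. \tag{2}$$

*Step 2: calls that leave a player nearby.* An ordinary call with center $z$ and level $h$ is *open* if some player within $4r_h$ of $z$ is still available when its trip ends. Let $W_2$ be the total weight of the open calls.

Consider an open call, with such an available player $x$. Suppose its parent $\mathrm{Clear}(y,h+1)$ is ordinary and thin, with last round $g\ge1$. The parent is open too, because $d(y,x)\le2r_{h+1}+4r_h\le4r_{h+1}$. Since $x$ survived round $g$, we have $d(y,x)>r_{h+1}+4gr_h$, and hence
$$d(y,z)>r_{h+1}+4(g-1)r_h .$$
So the call at $z$ was made in round $g$. That round made at most $\lambda/2$ calls, of total weight at most $r_{h+1}/2$.

All other open calls are counted in $W_1$. Thus $W_2\le W_1+W_2/2$, and (2) gives
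$$W_2\le24|H|+52I. \tag{3}$$

*Step 3: centers near another trip.* For a player $y$ who is the center of some call, let $h(y)$ be the highest level of such a call. Let $p(y)$ be the center of that call's parent, or $t$ if it is a top call. Then $p(y)$ is $t$ or a player taken earlier in the same trip, and
$$d(y,p(y))\le2\lambda\, r_{h(y)}. \tag{4}$$
Give $y$ the weight $r_{h(y)}$. We call $y$:

- *special* if her highest call is special;
- *exposed* if that call is ordinary and a player of another trip is within $r_{h(y)}$ of $y$;
- *private* otherwise.

Let $y$ be exposed, let $h=h(y)$, and let $x$ be such a player of another trip. By Lemma 3.1(b), the trip of $x$ is the earlier one.

If that trip has level at least $h$, then $x$ was taken during a call $\mathrm{Clear}(z,h)$, and $d(y,z)\le4r_h$. Since $y$ was available when that trip ended, this call is special or open. If the trip has level $k<h$, then $d(x,t)\le3.5\,r_k\le r_h$, so $y$ is within $4r_h$ of $t$.

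Apply Lemma 3.4 to the exposed players with $h(y)=h$, taking $\kappa=4$. Let $Z$ consist of $t$ and the centers of the special or open calls of level $h$. Summing over $h\le\max_s k_s$ and using (1) and (3), the exposed players have total weight at most
$$6|H|+28\,(W_2+2I)\le678|H|+1512I .$$
So the centers that are not private have total weight at most $678|H|+1513I$.

*Step 4: building the trees.* Regard $H$ as a union of intervals glued at its vertices. For each trip $s$, let $H_s$ be the set of points of $H$ that are drawn within $r_{h(y)}/2$ of some private $y\in A_s$. It is a finite union of intervals. The sets $H_s$ are pairwise disjoint, because private players $y,y'$ of different trips satisfy $d(y,y')>\max\{r_{h(y)},r_{h(y')}\}$.

The component of $H_s$ containing a private $y\in A_s$ has length at least $r_{h(y)}/2$. Indeed, it contains an initial piece of that length of the path in $H$ from $y$ to a player of another trip.

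Connect $A_s\cup\{t\}$ as follows.

- Join each player who is not a center to the center at her location. This costs nothing.
- Join each center $y$ that is not private to $p(y)$.
- In each component of $H_s$ that contains private players of $A_s$, join them by a path of at most twice the component's length. Then join the earliest of them, $y$, to $p(y)$. By (4), this edge costs at most $4\lambda$ times the component's length.

Every player is connected to $t$ or to a player taken earlier, so the graph is connected. Summing over the trips,
$$\sum_s w(A_s)\le(2+4\lambda)|H|+2\lambda\,(678|H|+1513I)\le2^{20}(|H|+\rho).\qquad∎$$

Split $\rho=\rho_{\rm full}+\rho_{\rm short}$ according to the type of trip. A full trip has $w(A_s)\ge2^{21}r_{k_s}$, so Lemma 3.5 gives
$$\rho_{\rm full}\le|H|+\rho_{\rm short}. \tag{5}$$

**Corollary 3.6.** If $mr_k>w(N)$, then no player within $r_k/2$ of $t$ is available after level $k$ of the canonical run.

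*Proof.* If all $m$ trips of level $k$ were full, (5) would give $mr_k\le w(N)$. So one of them is not full, and Lemma 3.1(c) applies. ∎

### 3.4. Functions $D$ and $E$ with Metric Instances

A norm on $\mathbb R^m$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Theorem 3.7.** Let $C=2^{35}$. In a metric instance, let $L$ be the vector of route lengths of $\sigma^\circ$ under $\mathcal R$, for any values of the coins. Let $L^*$ be the vector of route lengths of any outcome with any timetables. Then
$$\|L\|\le C\,\|L^*\|$$
for every symmetric norm. In particular, under $\mathcal R$ the PoA, PoS, SPoA and SPoS are at most $C$ for both $D$ and $E$.

*Proof.* Sort the comparison routes so that $L_1^*\ge\dots\ge L_m^*$. Fix $q\le m$, and put $\Lambda=L_1^*+\dots+L_q^*$ and $\tau=\Lambda/q$. We show that any $q$ entries of $L$ sum to at most $C\Lambda$.

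The comparison routes together span $V$, so $w(N)\le\sum_jL_j^*\le m\tau$. Let $k_0$ be the least level with $r_{k_0}\ge2\tau$. Then $r_{k_0}<2\lambda\tau$, and Corollary 3.6 applies to every $k\ge k_0$.

Consider the nonempty trips of level greater than $k_0$. Their players are at distance more than $\tau$ from $t$. Since $L_j^*\le\tau$ for $j>q$, these players lie on the first $q$ comparison routes. Those routes form a tree $H$ with $|H|\le\Lambda$.

Such a trip of level $k$ contains a player at distance more than $r_{k-1}/2$ from $t$. Every player is within $\Lambda$ of $t$, so $r_k<2\lambda\Lambda$. By Lemma 3.1(c), each level has at most one short trip. For these trips we therefore have $\rho_{\rm short}\le2.02\,\lambda\Lambda$, and (5) gives
$$\rho\le\Lambda+2\rho_{\rm short}\le5\lambda\Lambda .$$

A bus whose last nonempty trip has level $k$ has route length at most $3B_k=9Kr_k$. So any $q$ entries of $L$ sum to at most
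$$9K\,(q\,r_{k_0}+\rho)\le63K\lambda\Lambda\le C\Lambda .$$

The cases $q=1$ and $q=m$ are the bounds for $E$ and $D$. For other norms we use Ky Fan's dominance principle [13, Chapter IV]. It states that if $x,y$ are nonnegative vectors and, for every $q$, the sum of the $q$ largest entries of $x$ is at most that of $y$, then $\|x\|\le\|y\|$ in every symmetric norm. Theorem 3.3 gives the statement about the four prices. ∎

### 3.5. Function $U$ with Metric Instances

**Corollary 3.8.** In metric instances under $\mathcal R$, the PoA and SPoA for $U$ are at most $C(1+n/m)$.

*Proof.* We have $w(N)\le\sum_i d(i,t)\le U^*$. For a player $i$, let $\tau=\max\{d(i,t),U^*/m\}$, and let $k$ be the least level with $r_k\ge2\tau$. By Corollary 3.6 she is taken by level $k$, so $c_i\le18K\lambda\tau\le C\tau$. Summing over $i$ gives the bound. ∎

## 4. Functions $D$ and $E$ without Waiting

Waiting is necessary for $D$. The instance used in [3, Proposition 3.2] for permutations shows this for every rule.

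**Proposition 4.1.** For any rule without waiting, the PoS of pure equilibria for $D$ is at least $n$ on metric instances with $m=n$.

*Proof.* Place the players at distance $1$ from $t$ and $\eta>0$ from each other. Riding alone costs $1$, which is the least possible cost. If a bus has several passengers, one of them has expected cost above $1$ and can move to an empty bus. So the pure equilibria are exactly the outcomes in which everyone rides alone. They have $D=n$, whereas $D^*\le1+(n-1)\eta$. Let $\eta\to0$. ∎

For $E$, a bus with a long route can imitate waiting. It lengthens the rides of some passengers by collecting other passengers after them.

**Lemma 4.2.** There is a randomized local rule $\mathcal R'$ without waiting that has the following properties. Let a bus have passengers $S\ne\emptyset$, put $\ell=w(S)$, and let $T_i$ be the nominal cost of $i\in S$ under $\mathcal R$. Call $i$ *protected* if $T_i\le\ell/4$.

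(a) The route length is always at most $3\ell$.

(b) Each protected passenger has expected cost exactly $T_i$.

(c) Each unprotected passenger has expected cost at least $3\ell/8$, and there is at least one such passenger.

*Proof.* We describe routes backwards, starting at $t$. Let the *basic order* be the concatenation of the tours of the bus's trips by increasing level. Along this order, or any subsequence of it, a player $i$ of level $k$ is reached within distance $1.01B_k\le T_i$.

Let $P$ be the set of protected passengers and $Q=S\setminus P$. Every subset of $P$ lies on a path from $t$ of length at most $\ell/4$. Hence $w(Q)\ge3\ell/4$, and $Q$ is nonempty. Fix a shortest closed tour of $Q\cup\{t\}$. Its length lies between $3\ell/4$ and $2\ell$.

For $X\subseteq P$, consider the route that visits first $P\setminus X$ in the basic order, then $Q$ along the tour in a uniformly random direction, and finally $X$ in the basic order. By the triangle inequality:

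- the route has length at most $2(\ell/4)+2\ell+\ell/4\le3\ell$;
- a player of $Q$ pays in expectation at least half the length of the tour, hence at least $3\ell/8$;
- a player $i\in P\setminus X$ pays at most $T_i$;
- a player $i\in X$ pays at least $w(Q)\ge T_i$.

Let $v^X\in\mathbb R^P$ list the expected costs of the protected players, and let $T=(T_i)_{i\in P}$. For any $u\in\mathbb R^P$, the set $X=\{i:u_i<0\}$ satisfies $u\cdot(v^X-T)\le0$. So no hyperplane strictly separates $T$ from the vectors $v^X$, and $T$ is a convex combination of them. The rule draws $X$ according to this combination. ∎

Let $T^\circ$ be the largest nominal cost in $\sigma^\circ$. By Theorem 3.7, $T^\circ\le CE^*$. Put $\varepsilon=1/(64m^2)$.

**Lemma 4.3.** In every mixed Nash equilibrium under $\mathcal R'$, some bus $j$ satisfies $\Pr[\operatorname{tsp}(S_j)<8T^\circ]>\varepsilon$.

*Proof.* Suppose not. Since $\operatorname{tsp}$ is monotone, whichever bus a player joins has $\ell\ge4T^\circ$ with probability at least $1-\varepsilon$. We show by induction that each $a_q$ follows $\sigma^\circ$ with probability one. Let $T\le T^\circ$ be her nominal cost in $\sigma^\circ$.

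On her canonical bus, her nominal cost is $T$ by Lemma 3.2. If $\ell\ge4T$ she pays $T$, and otherwise she pays at most $3\ell<12T$. Her expected cost is therefore at most $(1+11\varepsilon)T$.

Consecutive values $T_{k,j}$ differ by a factor of at least $1+\gamma$, where $\gamma=1/(3m^2)$. So on any other bus, her nominal cost is at least $(1+\gamma)T$. When $\ell\ge4T^\circ$, she pays either this nominal cost or at least $3\ell/8\ge3T/2$. Her expected cost is therefore at least $(1-\varepsilon)(1+\gamma)T$. This exceeds $(1+11\varepsilon)T$ because $\gamma>13\varepsilon$.

The equilibrium is thus $\sigma^\circ$. There the basic order gives $\operatorname{tsp}(S_j)\le2T^\circ$ for every bus, a contradiction. ∎

For mixed equilibria we must also pass from the costs of individual players to the length of a whole route. The next proof uses the filtering method of Lin and Vitter [14] and Bird's cost shares [15].

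**Lemma 4.4.** Let $S$ contain each player $y$ independently with probability $p_y$. Suppose $S$ is served by a random timetable with $\mathbb E[c_y\mid y\in S]\le c$ whenever $p_y>0$. Then $\mathbb E\,w(S)\le214c$.

*Proof.* Discard the players with $p_y=0$, add $t$ to $S$, and set $p_t=1$. Let $P$ consist of $t$ and the passengers with $c_y\le4c$. It lies on a path from $t$ of length at most $4c$. By Markov's inequality, $\Pr[y\in P]\ge3p_y/4$.

For a player $y$, let $\delta_y$ be the least radius within which the points other than $y$ have total probability at least $1/2$. Put $\delta_t=0$. Given $y\in S$, with probability at least $1/2$ no other point of $S$ is closer to $y$ than $\delta_y$. So with probability at least $p_y/4$, the path reaches $y$ by an edge of length at least $\delta_y$. Hence
$$\sum_y p_y\delta_y\le16c .$$

Scan the points by increasing $\delta_y$, starting with $t$. Put $y$ into a set $Y$ if all earlier members of $Y$ are at distance more than $4\delta_y$ from it. Every point $y$ is within $4\delta_y$ of $Y$. Attaching $S$ to a minimum spanning tree of $Y$ and shortcutting gives
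$$\mathbb E\,w(S)\le2\,\big(w(Y)+64c\big). \tag{6}$$

Let $Y'$ consist of those $y\in Y$ whose closed ball of radius $\delta_y$ meets $P$. Distinct $y,y'\in Y$ satisfy $d(y,y')>2(\delta_y+\delta_{y'})$, so their balls are at distance at least $d(y,y')/2$. Following the path through $P$ then shows that $w(Y')\le8c$.

The ball around $y\in Y$ has total probability $x\ge1/2$. The number of points of $P$ in it has mean at least $3x/4$. Since $P\subseteq S$, its second moment is at most $x^2+x\le3x^2$. By the Cauchy–Schwarz inequality, $\Pr[y\in Y']\ge3/16$.

Root a minimum spanning tree of $Y$ at $t$. The edges from the members of $Y'\setminus\{t\}$ to their parents have total length at most $w(Y')$, because replacing them by a spanning tree of $Y'$ keeps $Y$ connected. Taking expectations gives $\frac3{16}w(Y)\le8c$. Together with (6), this proves the lemma. ∎

**Theorem 4.5.** In metric instances under the rule $\mathcal R'$, which never waits, every pure Nash equilibrium has $E\le240\,C\,E^*$ for all values of the coins. Every mixed Nash equilibrium has $\mathbb E[E]=O(\log m)\,E^*$.

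*Proof.* Adding one player increases $\operatorname{tsp}$ by at most $2E^*$.

In a pure equilibrium, Lemma 4.3 gives a bus with $\operatorname{tsp}(S_j)<8T^\circ$. Any player can join it, so every expected cost is at most $3(8T^\circ+2E^*)\le30CE^*$. By Lemma 4.2(c), every bus has $\ell\le80CE^*$. Lemma 4.2(a) gives the first claim.

For mixed equilibria we use Talagrand's inequality [16, Theorem 3.1.1]. For an event $\mathcal A$ in a product probability space, let $\phi(x)$ be the minimum, over $y,z\in\mathcal A$, of the number of coordinates $i$ with $x_i\notin\{y_i,z_i\}$. The inequality states that $\mathbb E\,2^{\phi}\le\Pr[\mathcal A]^{-2}$.

Take $\mathcal A=\{\operatorname{tsp}(S_j)\le a\}$. Monotonicity and subadditivity give $\operatorname{tsp}(S_j)\le2a+2E^*\phi$, so
$$\mathbb E\,2^{(\operatorname{tsp}(S_j)-2a)/(2E^*)}\le\Pr[\operatorname{tsp}(S_j)\le a]^{-2}. \tag{7}$$
For the bus of Lemma 4.3, take $a=8T^\circ$. Jensen's inequality yields
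$$\mathbb E\operatorname{tsp}(S_j)\le16T^\circ+4E^*\log_2(64m^2).$$
Any player can join this bus, so all equilibrium costs are at most some $c=O(\log m)E^*$.

A player obtains her equilibrium cost on every bus that she uses with positive probability. Lemma 4.4 therefore gives $\mathbb E\operatorname{tsp}(S_j)\le428c$ for every bus $j$. With $a=856c$, Markov's inequality bounds the right side of (7) by $4$. Summing (7) over the buses and applying Jensen's inequality once more,
$$\mathbb E\max_j\operatorname{tsp}(S_j)\le2a+2E^*\log_2(4m)=O(\log m)\,E^* .$$
Lemma 4.2(a) completes the proof. ∎

## 5. Conclusion and Future Work

In metric transportation games, the growing inefficiency for $D$ and $E$ found in [1, 3] can be removed by changing only how each bus serves its own passengers. With waiting and one coin per bus, simultaneous and sequential play reach the same outcome, within a constant factor of optimal for both functions.

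Three questions remain. The first is whether a local rule can have a constant PoA for $U$ in the simultaneous game. The second is whether a rule without waiting can have a constant PoA for $E$ while guaranteeing that a pure equilibrium exists. The third is how small the constant can be, since we made no attempt to optimize it.
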